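# Wythoff game with many blocking maneuvers: limit shape, slopes and a Fibonacci boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game $W^k$, players move as in Wythoff game, but before each move the opponent may forbid up to $k-1$ options. The game has been solved for $k\le 3$. We determine its large-scale structure as $k$ grows.

After division by $k$, the $\mathcal P$-positions converge to an explicit density that is constant on eleven polygonal regions. This establishes the macroscopic picture observed by Cook, Larsson and Neary (2015). A limit also exists when terminal positions fill the $k$-fold dilate of a compact set with negligible boundary, and it is the unique solution of an obstacle problem.

For every $k$ and every finite terminal set, the largest limiting ratio of the two piles in a $\mathcal P$-position lies between $\phi^2-O(1/k)$ and $\phi^2-1/(3k^2)$, where $\phi$ is the golden ratio. Finally, let $k\to\infty$ and $X\ge k^2$. At the top of all but $o(X)$ of the first $X$ columns, the $\mathcal P$-positions of $W^k$ locally fill a half-plane whose boundary is coded by the Fibonacci word. This is a limiting form of the "skin" conjecture of the same authors.

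## 1. Introduction

Wythoff game is played with a queen on $\mathbb N^2$. Two players take turns moving it any distance to the left, downwards, or diagonally towards the axes, and whoever cannot move loses. The $\mathcal P$-positions, those won by the previous player, have a simple description in the Fibonacci numeration system [2]. They follow two lines of slopes $\phi^{\pm1}$, where $\phi=(1+\sqrt5)/2$.

Renard and Rigo [9] use this numeration system and the prover `Walnut` to study two families of variants. In $K^\ell$, the positions with $x+y\le\ell$ are terminal. In $W^k$, introduced by Larsson [5], options can be blocked. Automatic proofs treat one value of the parameter at a time, and they reach $W^2$ and $W^3$. Here we look for statements that hold uniformly in $k$. It is convenient to merge the two families.

**Definition 1.** Let $k\ge1$ and let $T\subset\mathbb N^2$ be finite. In the game $W^k_T$, there is no move from a position of $T$. Elsewhere Wythoff moves are used, and before each move the opponent may forbid up to $k-1$ options, for that move only.

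Thus $W^k=W^k_\emptyset$, and $K^\ell$ is an instance with $k=1$. Let $\mathcal P$ be the set of $\mathcal P$-positions. Following [1], the *palace number* $\nu(p)$ is the number of elements of $\mathcal P$ that are one Wythoff move away from $p$. The previous player wins when all of these can be forbidden, so
$$p\in\mathcal P\iff p\in T\ \text{ or }\ \nu(p)<k. \tag{1}$$

The case $k=1$ is well understood. Besides [9], see the formulas for $K^\ell$ by Komaki, Miyadera and Murakami [4], and the work of Hu, Sleator and Tsin [3] on arbitrary finite alterations. Larsson [5] solved $W^2$ and $W^3$. For $4\le k\le20$, he conjectured that the $\mathcal P$-positions follow a few lines, whose estimated slopes vary irregularly with $k$.

Cook, Larsson and Neary [1] showed that a cellular automaton computes $\nu-k$, and they ran it for very large $k$. They made three main observations.

* The board organizes itself into eleven regions that scale with $k$. Several of them look chaotic.
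* Away from the origin, $\nu$ stays close to $k$, although the bound they could prove is $0\le\nu\le3k$.
* The outer boundary of $\mathcal P$ carries a solid *skin*. They conjectured that, for large $k$, it keeps thickening through periodic patterns of Fibonacci size, with slopes tending to $\phi^2$.

To our knowledge, none of these phenomena had been proved. We prove an asymptotic form of each.

Section 2 contains our main tool: the operator that counts options is, up to a multiple of the identity, a sum of squares. In Section 3, we deduce that $W^k_T$ has a scaling limit when $T$ is the dilate of a fixed compact set with negligible boundary (Theorem 4).

In Section 4, we compute this limit for $W^k$. Its nonzero values are
$$1,\qquad \frac5{11},\qquad \frac{25+9\sqrt5}{110},\qquad \frac{25-9\sqrt5}{55},\qquad \frac{25-9\sqrt5}{110}.$$
Theorem 8 gives error terms. In a window $[0,O(k)]^2$, the limit predicts the number of $\mathcal P$-positions on every segment of a row, column or diagonal up to $O(k^{2/3})$. In the same window, $\nu=k+O(k^{2/3})$ at every position having at least $k$ options.

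In Section 5, we fix $k$ and $T$ and go to infinity. The largest limiting ratio of the piles lies in
$$\Big[\phi^2-\frac Ck,\ \phi^2-\frac1{3k^2}\Big]$$
for an absolute constant $C$. Moreover, the proportion of $\mathcal P$-positions with ratio at most $\phi^2-\varepsilon$ is $O((k\varepsilon)^{-1/2})$.

Section 6 is about the skin of $W^k$. We show that a thick, nearly solid layer forms when $k$ and the abscissa are large. For $k\to\infty$ and $X\ge k^2$, we then obtain its exact local structure at almost all of the first $X$ columns (Theorem 14).

The passage to the limit in Section 3 is Minty's classical argument for monotone operators [7]. The result is similar in spirit to the convergence of the Abelian sandpile [8], though the proof is different. Throughout, implied constants are absolute unless a subscript indicates otherwise.

## 2. Our main tool: A quadratic identity

A *line* is a row, a column or a diagonal of slope $1$. Let $f$ be the indicator function of $\mathcal P$. We write $r(p)$, $c(p)$ and $d(p)$ for the numbers of $\mathcal P$-positions strictly before $p$ in its row, column and diagonal, so that $\nu=r+c+d$. Let $u(p)$ count those strictly above $p$ in its column, and set
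$$w=r+d-u.$$
For $T=\emptyset$, the first part of the next lemma is in [5, Prop. 1.2].

**Lemma 2.** *A line contains at most $k$ elements of $\mathcal P\setminus T$. A column that does not meet $T$ contains exactly $k$ elements of $\mathcal P$. In such a column, $\nu-k=w-f$, and therefore*
$$w(p)\le0\ \text{ if }p\in\mathcal P,\qquad w(p)\ge0\ \text{ if }p\notin\mathcal P. \tag{2}$$

*Proof.* A $(k+1)$st element of $\mathcal P\setminus T$ on a line would have $\nu\ge k$. Hence the columns to the left of a given one contain finitely many $\mathcal P$-positions, and $r=d=0$ high enough in the given column. There, positions belong to $\mathcal P$ as long as $c<k$. So a column avoiding $T$ has $c+f+u=k$, and (2) follows from (1). ∎

For a function $h$ on $\mathbb N^2$, let $Lh(p)$ be the sum of $h$ over the positions one Wythoff move away from $p$. In particular $\nu=Lf$. A *box* is a set $D=[0,a]\times[0,b]$, and sums over $D$ run over its lattice points. Put
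$$E_D(h)=\sum_{\text{lines }\Lambda}\Big(\sum_{p\in\Lambda\cap D}h(p)\Big)^2 .$$

**Lemma 3.** *For every box $D$ and every real function $h$,*
$$E_D(h)=2\sum_D h\,Lh+3\sum_D h^2. \tag{3}$$
*For every $g:\mathbb N^2\to[0,1]$, we have, outside $T$,*
$$(f-g)(\nu-k)=-|f-g|\,|\nu-k|. \tag{4}$$

*Proof.* Expand the squares. Each point lies on three lines. Of two distinct points on a line, exactly one can be reached from the other, and no move leaves $D$. This gives (3). For (4), either $f=1$ and $\nu<k$, or $f=0$ and $\nu\ge k$. ∎

## 3. A variational characterization for $W^k_T$

The continuous analogue of $L$, acting on functions on the quadrant $\mathbb R_+^2$, is
$$\mathcal L\gamma(x,y)=\int_0^x\gamma(x-s,y)\,ds+\int_0^y\gamma(x,y-s)\,ds+\int_0^{\min(x,y)}\gamma(x-s,y-s)\,ds .$$
It is bounded on $L^2(D)$ for every box $D$.

**Theorem 4.** *Let $\Omega\subset\mathbb R_+^2$ be compact, possibly empty, with boundary of measure zero. Up to null sets, there is a unique measurable $\rho_\Omega:\mathbb R_+^2\to[0,1]$ that equals $1$ on $\Omega$ and satisfies, outside $\Omega$,*
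$$\rho_\Omega=1\ \text{ where }\mathcal L\rho_\Omega<1,\qquad \rho_\Omega=0\ \text{ where }\mathcal L\rho_\Omega>1. \tag{5}$$
*For the games $W^k_T$ with $T=k\Omega\cap\mathbb N^2$, and every rectangle $Q\subset\mathbb R_+^2$,*
$$\lim_{k\to\infty}\frac{\#(\mathcal P\cap kQ)}{k^2}=\int_Q\rho_\Omega .$$

*Proof. Uniqueness.* Let $\eta=\rho_1-\rho_2$ be the difference of two solutions. Where $\eta>0$, we have $\rho_1>0$ and $\rho_2<1$, so $\mathcal L\rho_1\le1\le\mathcal L\rho_2$. By symmetry, $\eta\,\mathcal L\eta\le0$ almost everywhere.

As in (3), $2\int_D\eta\,\mathcal L\eta$ is the sum, over the three directions, of the integrated squares of the line integrals of $\eta$ in $D$. Almost all these line integrals must therefore vanish. Hence $\int_D\eta=0$ for every box $D$, and $\eta=0$.

*Existence and convergence.* Put mass $k^{-2}$ at $p/k$ for each $p\in\mathcal P$. Every subsequence of these measures has a further subsequence converging vaguely. The limit has a density $\rho$ that is *admissible*, meaning that $0\le\rho\le1$ and $\rho=1$ on $\Omega$. It suffices to prove (5) for such a $\rho$.

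Fix a box $D$ and a continuous admissible $\gamma$. Put $g(p)=\gamma(p/k)$ and $h=f-g$. Since $h=0$ on $T$, Lemma 3 gives
$$\sum_{kD}h\,(Lg-k)=\sum_{kD}h\,(\nu-k)-\sum_{kD}h\,Lh\le\frac32\sum_{kD}h^2=O_D(k^2).$$
We have $Lg(p)=k\mathcal L\gamma(p/k)+o(k)$ uniformly on $kD$. Dividing by $k^3$ and passing to the limit,
$$\int_D(\rho-\gamma)(\mathcal L\gamma-1)\le0 .$$
Since $\Omega$ is closed, continuous admissible functions are $L^2(D)$-dense among admissible ones. So this holds for every admissible $\gamma$.

Replace $\gamma$ by $\rho+s(\gamma-\rho)$, divide by $s$, and let $s\downarrow0$. We get $\int_D(\rho-\gamma)(\mathcal L\rho-1)\le0$. Now take for $\gamma$ the indicator function of $\Omega\cup\{\mathcal L\rho<1\}$. The integrand is nonnegative, so it vanishes almost everywhere. This is (5). ∎

## 4. An explicit limit shape for $W^k$

### 4.1. The candidate density

The *hood* is
$$\mathcal H=\{(x,y)\in\mathbb R_+^2: x+y+\min(x,y)<1\}.$$
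The lattice points of $k\mathcal H$ are the positions with fewer than $k$ Wythoff options, so they belong to $\mathcal P$. The outer boundary of $\mathcal H$ consists of the segment $\Gamma$ from $(0,1)$ to $(\frac13,\frac13)$ and its mirror image in the main diagonal.

**Definition 5.** Let $\alpha=(25+9\sqrt5)/110$ and $\beta=(25-9\sqrt5)/110$. Consider the closed half-strips
$$\Sigma_1=\Gamma+\mathbb R_+(1,\phi^2),\qquad \Sigma_2=\Gamma+\mathbb R_+(\phi^2,1),$$
and their mirror images $\Sigma_1',\Sigma_2'$. Let $\Sigma$ be the union of the four, and set
$$\rho=\mathbf 1_{\mathcal H}+\alpha(\mathbf 1_{\Sigma_1}+\mathbf 1_{\Sigma_1'})+\beta(\mathbf 1_{\Sigma_2}+\mathbf 1_{\Sigma_2'}).$$

The weights satisfy
$$\alpha+\beta=\tfrac5{11},\qquad \alpha\phi^2+\beta\phi^{-2}=\tfrac{12}{11},\qquad \alpha\phi^{-2}+\beta\phi^2=\tfrac3{11}. \tag{6}$$
The sets $\Sigma$ and $\mathcal H$ are disjoint, and $\beta\le\rho\le10/11$ on $\Sigma$.

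The strips cut the quadrant into the eleven regions of Table 1, where we use the names given in [1]. There, $A=\big(\frac{5+7\sqrt5}{30},\frac{10+4\sqrt5}{15}\big)$ and $A'$ is its mirror image. The value $5/11$ agrees with the periodic pattern observed in [1, Sec. 3.2].

| Region | Description | $\rho$ |
|---|---|---|
| hood | $\mathcal H$ | $1$ |
| two épaulettes | triangle $(0,1)$, $(\frac13,\frac13)$, $A$, and its mirror image | $5/11$ |
| fabric | rhombus $(\frac13,\frac13)$, $A$, $(\phi,\phi)$, $A'$ | $2\beta\approx0.0886$ |
| two arms | the rest of $\Sigma_1$ and $\Sigma_1'$ | $\alpha\approx0.4102$ |
| two warps | the rest of $\Sigma_2$ and $\Sigma_2'$ | $\beta\approx0.0443$ |
| inner sector, two outer spaces | the rest of the quadrant | $0$ |

*Table 1: The limit shape of $W^k$.*

**Lemma 6.** *We have $\mathcal L\rho=1$ outside $\mathcal H$. Consequently $\rho=\rho_\emptyset$.*

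*Proof.* No border between regions is parallel to a move. So the three integrals in $\mathcal L\rho$ are continuous and piecewise affine. Let $V(x,y)=\int_0^y\rho(x,s)\,ds$. We claim that, outside the hood and the borders,
$$\partial_xV=-\sum a_im_i ,$$
where the sum is over the strips containing the point, with weights $a_i$ and slopes $m_i\in\{\phi^2,\phi^{-2}\}$.

Go up a generic vertical line. Initially $\partial_xV=0$. When we cross a border of slope $m$ on which $\rho$ jumps by $J$, the derivative $\partial_xV$ jumps by $-mJ$. On leaving the hood, $J=-6/11$ and $m=-2$ or $m=-1/2$. The resulting values $-12/11$ and $-3/11$ agree with the claim by (6). Crossing a side of a strip preserves the claim.

By symmetry, the $y$-derivative of the horizontal integral is $-\sum a_i/m_i$. Since $\phi^2+\phi^{-2}=3$, outside the hood we get
$$(\partial_x+\partial_y)\mathcal L\rho=3\rho-\sum a_i\Big(m_i+\frac1{m_i}\Big)=0 .$$
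Following a diagonal backwards, we reach either the outer boundary of the hood or a point of an axis outside the hood. At both, $\mathcal L\rho=1$. Inside the hood, $\mathcal L\rho=x+y+\min(x,y)<1$, so (5) holds. ∎

### 4.2. Comparing the game with the candidate

From now on, $g(p)=\rho(p/k)$ and $h=f-g$. A line meets a bounded number of borders, so Lemma 6 yields
$$Lg=k+O(1)\quad\text{outside }k\mathcal H. \tag{7}$$
Applied high in a column, (7) shows that the sum of $g$ over any column is $k+O(1)$.

**Proposition 7.** *Consider any game $W^k_T$. For $N\ge1$ and every box $D\subset[0,N]^2$,*
$$E_D(h)+2\sum_D|h|\,|\nu-k|\le O(kN)+C_{k,T},$$
*where $C_{k,T}$ depends only on $k$ and $T$, and $C_{k,\emptyset}=0$.*

*Proof.* We have $h=0$ on $k\mathcal H$. Outside $k\mathcal H\cup T$, (4) and (7) give $h\,Lh=-|h|\,|\nu-k|+O(|h|)$. Insert this into (3). The points of $T$ contribute at most a constant $C_{k,T}$. Finally $h^2\le|h|\le f+g$, and the sum of $f+g$ over $D\setminus T$ is $O(kN)$. ∎

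**Theorem 8.** *Consider $W^k$, and let $N\ge k\ge1$.*

1. *For every rectangle $Q\subset[0,N]^2$ with sides parallel to the axes,*
$$\#(\mathcal P\cap Q)=\sum_{p\in Q}\rho(p/k)+O(N\sqrt k).$$
2. *For every segment $I\subset[0,N]^2$ of a row, column or diagonal,*
$$\#(\mathcal P\cap I)=\sum_{p\in I}\rho(p/k)+O\big((kN)^{1/3}\big).$$
3. *At every position of $[0,N]^2\setminus k\mathcal H$, we have $\nu=k+O((kN)^{1/3})$.*
4. *The average of $|\nu-k|$ over the positions of $k\Sigma\cap[0,N]^2$ is $O(1)$.*

*Proof.* By Cauchy–Schwarz over the columns, $|\sum_Dh|\le\sqrt{(N+1)E_D(h)}=O(N\sqrt k)$ for every box $D\subset[0,N]^2$. Inclusion–exclusion gives item 1.

On $k\Sigma$ we have $|h|\ge\beta$, and $k\Sigma\cap[0,N]^2$ has order $kN$ lattice points. So item 4 also follows from Proposition 7.

Write $Lh=h_r+h_c+h_d$ according to the direction of the move. Fix a sign $\pm$. If $\pm h(p)>0$, then $p\notin k\mathcal H$ and $\pm(\nu(p)-k)\le0$. By (7), for an absolute constant $C_0$,
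$$\pm h(p)>0\ \Longrightarrow\ \pm(h_r+h_c+h_d)(p)\le C_0. \tag{8}$$

Suppose that $\pm h_c\ge2m$ at some $(x,y)\in[0,N]^2$, with $m>C_0+1$. Along the column, $h_c$ starts at $0$ and has increments $h\in[-1,1]$. So at least $m-1$ positions $p$ below $(x,y)$ satisfy both $\pm h_c(p)\ge m$ and $\pm h(p)>0$. At each of them, (8) gives $|h_r(p)|+|h_d(p)|\ge m-C_0$.

These numbers $h_r(p)$ and $h_d(p)$ are the sums of $h$ along distinct lines of the box $D=[0,x-1]\times[0,N]$. Hence
$$(m-1)(m-C_0)^2\le2E_D(h)=O(kN).$$
So $h_c=O((kN)^{1/3})$ on $[0,N]^2$, and the same holds for $h_r$ by symmetry.

By (8), $\pm h_d$ can increase along a diagonal only at positions where $\pm h_d\le C_0+|h_r|+|h_c|$, and then by at most $1$. So $h_d$ obeys the same bound. Item 2 follows by taking differences, and item 3 follows from (7). ∎

## 5. About the slopes of $\mathcal P$-positions

We write $\{z\}$ for the fractional part of $z$, and $\|z\|$ for its distance to $\mathbb Z$. We repeatedly use $\phi^{-1}+\phi^{-2}=1$ and the classical inequality
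$$\|i\phi\|>\frac1{3i}\qquad(i\ge1). \tag{9}$$
Indeed, $|m-i\phi|\le1/(3i)$ would give $0<|m^2-mi-i^2|\le\frac{\sqrt5}3+\frac19<1$.

### 5.1. A cone containing all $\mathcal P$-positions

**Theorem 9.** *Let $s=\phi^2-1/(3k^2)$. Every $\mathcal P$-position $(x,y)$ of $W^k$ satisfies*
$$y\le sx+k-1 .$$
*Every $\mathcal P$-position of $W^k_T$ satisfies $y\le sx+O_{k,T}(1)$.*

*Proof.* Fix $X$, and let $p=(x,y)$ maximize $y-sx$ among the $\mathcal P$-positions of abscissa at most $X$. It suffices to show that $y\le k-1$ or that the column of $p$ meets $T$. Assume neither holds.

The position $p$ is the highest of the $k$ elements of $\mathcal P$ in its column, and $y\ge k$. Going down from $p$, we therefore meet a first position $q=(x,y-i)\notin\mathcal P$, with $1\le i\le k$. By (2) and the maximality of $p$,
$$r(q)+d(q)\ge u(q)=i,\qquad r(q)\le\frac is,\qquad d(q)\le\frac i{s-1}.$$
So $d(q)/i$ belongs to $[1-\frac1s,\frac1{s-1}]$. This interval also contains $1/\phi=\phi-1$. Since $s>2$, its length is
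$$(\phi^2-s)\Big(\frac1{s\phi^2}+\frac1{(s-1)\phi}\Big)<\phi^2-s\le\frac1{3i^2}.$$
This contradicts (9). ∎

### 5.2. Concentration near the sides of the cone

The *ratio* of a position $(x,y)$ off the axes is $\max(x/y,y/x)$. Note that the columns $0,\dots,N$ contain $kN+O_{k,T}(1)$ elements of $\mathcal P$.

**Theorem 10.** *For every game $W^k_T$ and every $0<\varepsilon\le1$,*
$$\limsup_{N\to\infty}\frac{\#\{(x,y)\in\mathcal P:\ x\le N,\ \text{ratio}\le\phi^2-\varepsilon\}}{kN}=O\Big(\frac1{\sqrt{k\varepsilon}}\Big).$$

*Proof.* Put $s=\phi^2-\varepsilon$. Cut $(N/2,N]$ into $O(1/\varepsilon)$ intervals $(a,a']$ of length at most $\varepsilon N/20$. The positions over $(a,a']$ with ratio at most $s$ lie in the rectangle $(a,a']\times[a/s,sa']$. All ratios in this rectangle are at most $s(1+\varepsilon/10)\le\phi^2-\varepsilon/2$.

The support of $g$ lies within distance $O(k)$ of the lines $y=\phi^{\pm2}x$. So, for large $N$, we have $h=f$ on the rectangle. The number of $\mathcal P$-positions in each of its columns is then a difference of column sums of $h$ in two fixed boxes inside $[0,3N]^2$. By Proposition 7 and Cauchy–Schwarz, the rectangle contains $O(\sqrt{\varepsilon N\cdot kN})$ elements of $\mathcal P$.

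The total over $(N/2,N]$ is thus $O(N\sqrt{k/\varepsilon})$. We conclude by summing over dyadic intervals. ∎

Take for $\varepsilon$ a large constant times $1/k$, and apply Theorem 9 to $T$ and to its mirror image. This gives the following statement, whose lower bound is trivial for small $k$.

**Corollary 11.** *There is an absolute constant $C$ such that, for every game $W^k_T$, the largest limit point of the ratios of the $\mathcal P$-positions lies in $[\phi^2-C/k,\ \phi^2-1/(3k^2)]$.*

### 5.3. A bound valid at every scale

From here on, $T=\emptyset$. Let $\operatorname{top}(x)$ be the ordinate of the highest $\mathcal P$-position in column $x$. For an integer $X\ge1$, put
$$H(X)=\max_{x\le X}\operatorname{top}(x),\qquad \kappa=\min(k,\sqrt X).$$

**Theorem 12.** *For all $k,X\ge1$, the game $W^k$ satisfies*
$$0\le\phi^2X+k-H(X)=O(X/\kappa)=O\big(\sqrt X+X/k\big).$$

*Proof.* The first inequality follows from Theorem 9. Since $H(X)\ge k-1$, we may assume that $\kappa$ exceeds a large constant. Put $m=\lfloor\kappa/10\rfloor$. Call a column *poor* if it has fewer than $m$ elements of $\mathcal P$ strictly above the main diagonal. Column $0$ is not poor.

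Let $x\in(N/2,N]$. We have $g\ge\alpha>0.4$ at the $k$ positions with $\phi^2x<y\le\phi^2x+k$, and these lie above row $N$. So the sum of $g$ in column $x$ up to row $N$ is at most $0.6k+O(1)$. If the column is poor, the corresponding sum of $f$ is at least $0.9k$. By Proposition 7, there are $O(N/k)$ poor columns in $(N/2,N]$. Hence the number $X'$ of columns $x<X$ that are not poor is $X(1-O(1/k))$.

Let $S$ consist of the $m$ highest $\mathcal P$-positions of each of these $X'$ columns, and put $n=\#S=mX'$. Every $(x,y)\in S$ has $y\ge k-m$. So $S$ meets at most $Y=H(X)-k+m+1$ rows.

We claim that $y-x>k-3m$ on $S$. Otherwise $0<y-x\le k-3m$, which forces $x\ge2m$. The first $m$ positions of this diagonal lie in $k\mathcal H$, so $d(x,y)\ge m$. But (2) gives $d\le u\le m-1$ on $S$, a contradiction. With Theorem 9, we see that $S$ meets at most $\phi X+3m$ diagonals.

Now sum $r+d\le u$ over $S$. The right side gives $n(m-1)/2$. The left side is at least the number of pairs in $S$ sharing a row or a diagonal. By Cauchy–Schwarz,
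$$\frac{n^2}Y+\frac{n^2}{\phi X+3m}-2n\le n(m-1).$$
Since $m\le k$ and $m^2\le X$, this gives
$$\frac XY\le\frac{(m+1)X}{mX'}-\frac X{\phi X+3m}=\frac1{\phi^2}+O\Big(\frac1m\Big).$$
Thus $Y\ge\phi^2X-O(X/m)$, and the result follows. ∎

## 6. A Fibonacci characterization of the skin

The *level* of a point is $t(x,y)=y-\phi^2x$. It increases by $\phi^2$ with each step to the left, by $\phi$ with each backward diagonal step, and by $1$ with each step up.

We shall use a counting identity. Let $Z\subset\mathbb Z^2$ lie below some straight line of slope greater than $1$. Define $u_Z$ and $r_Z$ like $u$ and $r$, with $Z$ in place of $\mathcal P$. Then
$$\#\{(x,y)\in Z:\ x<x_0,\ y\ge y_0\}=\sum_{b\ge1}(u_Z-r_Z)(x_0-b,y_0-b). \tag{10}$$
Indeed, only points strictly above the diagonal of $(x_0,y_0)$ contribute. Such a point is counted once positively if $x<x_0$, and once negatively if $y<y_0$.

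### 6.1. The skin becomes thick

Let $M(x)$ be the largest level of a $\mathcal P$-position of abscissa at least $x$. It exists by Theorem 9. The function $M$ is non-increasing and $M(0)=k-1$.

When $\kappa$ is large, Theorems 9 and 12 show that a position realizing $H(2X)$ has abscissa at least $X$ and level at least $k-O(X/\kappa)$. So, for an absolute constant $C_1\ge1$,
$$M(0)-M(X)\le C_1X/\kappa. \tag{11}$$

**Proposition 13.** *Let $0<\delta<1$, let $\kappa$ be large enough in terms of $\delta$, and put $\varepsilon=C_1/(\delta\kappa)$. All but at most $15\delta X$ of the columns $x_0\in\{1,\dots,X\}$ have the following properties.*

1. *$M(x)\le M(x_0)+\varepsilon(x_0-x)$ for $0\le x\le x_0$.*
2. *There is $y_0\in\mathbb N$ such that $j=M(x_0)-t(x_0,y_0)$ satisfies $\delta\varepsilon^{-1/2}<j\le2\min(k,x_0)$, and the triangle*
$$\Delta=\{(x,y)\in\mathbb Z^2:\ x<x_0,\ y\ge y_0,\ t(x,y)\le M(x_0)+\varepsilon(x_0-x)\}$$
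*contains only $O(j+\varepsilon j^2)$ points outside $\mathcal P$.*

For fixed $\delta$, the triangle has height at least of order $\min(k^{1/2},X^{1/4})$. No $\mathcal P$-position lies above it, and $\mathcal P$ fills a proportion $1-O_\delta(\kappa^{-1/2})$ of it.

*Proof.* We may assume $\varepsilon\le1/10$. Call $x_0$ *regular* if it has property 1. The running maximum of $M(x)+\varepsilon x$ increases only at regular columns, each time by at most $\varepsilon$. By (11), its total increase on $[0,X]$ is at least $(1-\delta)\varepsilon X$. So at most $\delta X$ columns are not regular.

*A nearly full diagonal.* Let $x_0$ be regular and $\tau=M(x_0)$. Writing $z_+=\max(z,0)$, we have
$$\mathcal P\subset\Pi:=\{(x,y)\in\mathbb Z^2:\ t(x,y)\le\tau+\varepsilon(x_0-x)_+\}.$$
Choose $p\in\mathcal P$ of level $\tau$ and abscissa $x_0+a$, with $a\ge0$. It is the highest $\mathcal P$-position of its column. Its ordinate is at least $k$, because $\tau\ge k-1-\varepsilon x_0$. So there is a first position $q=p-(0,i)\notin\mathcal P$ below $p$, and $r(q)+d(q)\ge i$.

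Put $(x_0,y_0)=q-(a,a)$, so that $j=i-\phi a$. If $q-(b,0)$ lies in $\Pi$, then $\phi^2b\le i+\varepsilon(b-a)_+$. If $q-(b,b)$ lies in $\Pi$, then $\phi b\le i+\varepsilon(b-a)_+$. Either inequality implies $(b-a)_+\le j_+$. Hence
$$r(q)\le\frac{i+\varepsilon j_+}{\phi^2},\qquad d(q)\le\frac{i+\varepsilon j_+}\phi .$$
With $r(q)+d(q)\ge i$, this gives $|d(q)-i/\phi|\le\varepsilon j_+$. As $i/\phi$ is irrational, $j>0$. The integer $e=d(q)-a$ thus satisfies
$$|e-j/\phi|\le\varepsilon j,\qquad j/2\le e\le d(x_0,y_0)\le\min(k,x_0). \tag{12}$$
In particular $y_0\ge0$ and $j\ge e\ge1$.

*A nearly full triangle.* Apply (10) to $\mathcal P$. Only the points $(x_0-b,y_0-b)$ in $\Pi$ contribute, and there are at most $j/(\phi-\varepsilon)$ of them. At least $e$ of them are in $\mathcal P$. By (2), these contribute at least $0+1+\dots+(e-1)$. Each of the $O(\varepsilon j)$ others contributes at least $-j$. So
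$$\#(\mathcal P\cap\Delta)\ge\frac{j^2}{2\phi^2}-O(j+\varepsilon j^2),\qquad\text{while}\qquad\#\Delta=\frac{j^2}{2(\phi^2-\varepsilon)}+O(j).$$
This is the required bound on $\Delta\setminus\mathcal P$.

*The triangle is usually large.* Let $J=\delta\varepsilon^{-1/2}$. We have $j\equiv M(x_0)+\phi x_0\pmod1$. So if $j\le J$, then (12) gives
$$1\le e\le J,\qquad \|M(x_0)+\phi x_0-\phi e\|\le2\varepsilon J .$$
Suppose two such regular columns, at distance $b$, share the same $e$. By (9) and property 1,
$$\frac1{3b}<\|b\phi\|\le4\sqrt\varepsilon+\varepsilon b,$$
which forces $b>1/(13\sqrt\varepsilon)$. Hence at most $J(13\sqrt\varepsilon X+1)\le14\delta X$ regular columns have $j\le J$. ∎

### 6.2. The exact local structure

Let $R\ge1$ be an integer. We say that a column $x\ge R$ is *$R$-golden* if there is a real $\sigma$ such that, whenever $|x'-x|\le R$:

* $\operatorname{top}(x')=\lfloor\phi^2x'+\sigma\rfloor$;
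* the $R$ highest $\mathcal P$-positions of column $x'$ are consecutive, and their palace numbers are $k-1$ or $k-2$.

Mechanical words with the same irrational slope have the same factors [6, Ch. 2]. So, around such a column, the successive differences of $\operatorname{top}$ spell a factor of the Fibonacci word $32332323\cdots$.

**Theorem 14.** *Fix $R\ge1$. If $k\to\infty$ and $X\ge k^2$, then all but $o(X)$ of the columns $x\le X$ of $W^k$ are $R$-golden.*

We shall view the game from a random column and take a limit. The next lemma identifies the possible limits. Consider pairs $(\theta,\mathcal Q)$ with $\theta\in[0,1)$ and $\mathcal Q\subset\{p\in\mathbb Z^2:t(p)\le\theta\}$. Passing to the next column is the invertible *shift*
$$(\theta,\mathcal Q)\mapsto\big(\{\theta+\phi^2\},\ \mathcal Q-(1,\lfloor\theta+\phi^2\rfloor)\big).$$
Let $n_x$ be the number of points of column $x$ that have level at most $\theta$ and are not in $\mathcal Q$.

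**Lemma 15.** *Let $(\theta,\mathcal Q)$ be random, with a shift-invariant law and $\mathbb E\,n_0<\infty$. Assume that (2) holds on $\mathbb Z^2$, with $\mathcal Q$ in place of $\mathcal P$. Then, almost surely, $\mathcal Q=\{p\in\mathbb Z^2:t(p)\le\sigma\}$ for some real $\sigma$.*

*Proof.* We start with two remarks. First, if $\xi$ is a shift-invariant real random variable, then $\theta-\xi$ is uniform modulo $1$, since its law is invariant under an irrational rotation.

Second, suppose $\mathcal Q\subset\{t\le\tau\}$, and call *holes* the lattice points of this half-plane outside $\mathcal Q$. Let $\hat r,\hat d,\hat u$ count holes as $r,d,u$ count points of $\mathcal Q$. At a point of level $\tau-j$ with $j\ge0$, we have $r+\hat r=\lfloor j/\phi^2\rfloor$, $d+\hat d=\lfloor j/\phi\rfloor$ and $u+\hat u=\lfloor j\rfloor$. Hence
$$w=\{j\}-\{j/\phi\}-\{j/\phi^2\}+\hat u-\hat r-\hat d . \tag{13}$$

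*Step 1: finding $\sigma$.* By Birkhoff's theorem, the averages of $n_{-1},\dots,n_{-N}$ converge almost surely to an invariant variable $n$, with $\mathbb E\,n=\mathbb E\,n_0$.

Use (13) with $\tau=\theta$ at the points $(0,-i)$, $0\le i<N$, so that $j=\theta+i$. For large $i$, the point is in $\mathcal Q$, so $w\le0$, and $\hat u=n_0$. The averages of $\{j/\phi\}$ and $\{j/\phi^2\}$ tend to $1/2$. The sum of the $\hat r$ is at most the number of holes in the preceding $N/\phi^2$ columns. The same holds for $\hat d$ with $N/\phi$ columns. Averaging and letting $N\to\infty$, we obtain
$$v:=1+n-\theta-n_0\ge0 .$$
Now $\mathbb E\,v=1/2$. Since $v$ is uniform modulo $1$, we also have $\mathbb E\{v\}=1/2$. So $0<v<1$ almost surely, that is, $n_0=\lceil n-\theta\rceil$.

Put $\sigma=\theta-n$. We have shown that $n_0$ is the number of lattice points of column $0$ with level in $(\sigma,\theta]$. By shift-invariance, almost surely:

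(∗) *Each column has as many points of $\mathcal Q$ of level $>\sigma$ as points outside $\mathcal Q$ of level $\le\sigma$.*

*Step 2: no point lies above $\sigma$.* Let $\tau$ be the supremum of the levels in $\mathcal Q$. Holes now refer to this $\tau$. The variable $\theta-\tau$ is invariant, so almost surely no lattice point has level $\tau$. By recurrence, $\tau$ is also the supremum over the columns $x>0$. Assume, for a contradiction, that $\tau>\sigma$.

By (∗), every column having a lattice point of level in $(\sigma,\tau)$ contains a hole. These columns have positive frequency. By Birkhoff's theorem and monotone convergence, there is then an $m$ such that a positive frequency of the columns $x<0$ contain a hole of level at least $\tau-m$. So there is $c_0>0$ such that, for all large $j$,
$$\#\{\text{holes }(x,y):\ x<0,\ y\ge\tau-j\}\ge c_0\,j. \tag{14}$$

Let $0<\eta<\min(1,\tau-\sigma)$. Among the points of $\mathcal Q$ with positive abscissa and level $>\tau-\eta$, let $p$ be the leftmost. By (∗), there is a first hole $q=p-(0,i)$ below $p$. We have $r(q)+d(q)\ge i$ and $r(q)\le(i+\eta)/\phi^2$. Since $\tau-t(q)<i+\eta$, this yields
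$$d(q)>\frac{\tau-t(q)}\phi-\eta .$$
So there is no hole before $q$ on its diagonal, and $\{(\tau-t(q))/\phi\}<\eta$.

Let this diagonal meet column $0$ at $(0,\tau-j)$. If $j<0$, all points counted by $r(q)$ and $d(q)$ have positive abscissa, hence level less than $t(p)$. Then $r(q)<i/\phi^2$ and $d(q)<i/\phi$, which is impossible. So $j\ge0$ and $\{j/\phi\}<\eta$. Since no lattice point has level $\tau$, it follows that $j\to\infty$ as $\eta\to0$.

For $1\le b\le j/\phi$, the point $(-b,\tau-j-b)$ is in $\mathcal Q$ and has $\hat d=0$. With $j_b=j-b\phi$, (13) gives at this point
$$\hat u-\hat r\le\{j_b/\phi\}+\{j_b/\phi^2\}-\{j_b\}.$$
The right side is $0$ or $1$, and it is $1$ only if $\{j_b\}<\{j_b/\phi\}<\eta$. By (9), this happens for at most $3\eta j+1$ values of $b$. Applying (10) to the holes, the left side of (14) is at most $3\eta j+1$. This is a contradiction for small $\eta$.

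Hence $\tau\le\sigma$, and (∗) finishes the proof. ∎

*Proof of Theorem 14.* Fix $0<\delta\le1/30$, and consider any sequence of pairs $(k,X)$ with $k\to\infty$ and $X\ge k^2$. In Proposition 13 we now have $\kappa=k$. Since $j\le2k$, we get $\varepsilon j=O_\delta(1)$. Each triangle therefore has only $O_\delta(j)$ points outside $\mathcal P$.

To each column $x_0$ given by the proposition, attach the integer interval $I(x_0)=[x_0-j/6,x_0)$. Let $U\subset[0,X)$ be their union. Then $\#U\ge(1-15\delta)X$, and the lengths of the intervals tend to infinity uniformly. Put
$$y_x=\lfloor M(x)+\phi^2x\rfloor,\qquad \theta_x=\{M(x)+\phi^2x\},\qquad \mathcal Q_x=\mathcal P-(x,y_x).$$
Choose $x$ uniformly in $U$. By compactness, we may pass to a subsequence along which $(\theta_x,\mathcal Q_x)$ converges in law to some $(\theta,\mathcal Q)$, where sets converge on finite windows. We check the hypotheses of Lemma 15.

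*Invariance.* The laws of $x$ and $x+1$ are at total variation distance $o(1)$. By (11), $M(x)-M(x+1)\to0$ in probability. So the law of $\theta$ modulo $1$ is invariant under rotation by $\phi^2$, and $\theta$ is uniform. The discontinuities of the shift thus have probability zero, and the law of $(\theta,\mathcal Q)$ is shift-invariant. Column $0$ of $\mathcal Q_x$ has no point above the origin. By invariance, $\mathcal Q\subset\{t\le\theta\}$.

*Finite mean.* Fix $m$, and let $k$ be large. For $x\in I(x_0)$ and $0\le i<m$, the point $(x,y_x-i)$ lies in the triangle of $x_0$. Indeed, its level is at most $M(x)$, and
$$y_x\ge y_0+j-\phi^2j/6-1\ge y_0+j/2 .$$
A minimal subfamily of the intervals covering $U$ covers each point at most twice. So, on average over $U$, only $O_\delta(1)$ of these $m$ points are outside $\mathcal P$. The bound does not depend on $m$, whence $\mathbb E\,n_0<\infty$.

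*The rule (2).* The points $(x,y_x)$ move away from the axes, since $x\ge j/3$ and $y_x\ge j/2$. By property 1 and $\varepsilon j=O_\delta(1)$, all the sets $\mathcal Q_x$ with $x\in U$ lie in one fixed region
$$\{(a,b):\ t(a,b)\le O_\delta(1)+|a|/10\}.$$
So the values of $r,d,u$ at a given point depend on a fixed finite window, and (2) passes to the limit.

By Lemma 15, $\mathcal Q$ is almost surely a half-plane $\{t\le\sigma\}$. On it, (13) gives $w\in\{-1,0\}$. By Lemma 2, this corresponds to $\nu\in\{k-2,k-1\}$. Restricting to $\sigma\ge-m$ and then letting $m\to\infty$, convergence on finite windows shows that $x$ is $R$-golden with probability tending to $1$.

The initial sequence was arbitrary, so at most $(15\delta+o(1))X$ columns fail to be $R$-golden. Since $\delta$ is arbitrarily small, the theorem follows. ∎

## 7. Conclusions

The automatic proofs of [9] verify an exact description of the $\mathcal P$-positions for one value of $k$. Lemma 3 plays a similar role for approximate descriptions: a density that nearly satisfies the rules must be close to the true $\mathcal P$-positions, however irregular these are locally. The golden ratio enters through the identity $\phi^2+\phi^{-2}=3$. The Fibonacci word, which codes Wythoff game itself, reappears on the boundary when $k$ is large.

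Several finer questions remain open. We have not proved the exact periodicity of the épaulettes or of the successive skins described in [1]. Nor do we settle Larsson's conjectured slopes for individual values of $k$. The computations in [1] suggest that the bound $O(k^{2/3})$ on $|\nu-k|$ could be lowered to about $\log k$. The hypothesis $X\ge k^2$ in Theorem 14 is used only to bound $\varepsilon j$, and we expect $\min(k,X)\to\infty$ to suffice.

Finally, it would be interesting to compute $\rho_\Omega$ for $\Omega=\{x+y\le\lambda\}$, which combines the two families of [9] with $\ell\approx\lambda k$. For $\lambda\le2/3$, this set lies in the closure of the hood, so Theorem 4 and Lemma 6 give $\rho_\Omega=\rho$.

---

2020 *Mathematics Subject Classification*: Primary 91A46; Secondary 37B15, 47J20, 68R15.

*Keywords:* Wythoff game; blocking maneuver; terminal positions; limit shape; obstacle problem; Fibonacci word.
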